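# Exact Minimax Optimality of Spectral Clustering under Rotationally Invariant Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under rotationally invariant noise, the error rate of spectral clustering depends only on the alignment of the dominant eigenvectors with the signal. For Gaussian noise, other algorithms achieve a smaller error. This letter shows that rotational invariance alone leaves no room for improvement. For every aspect ratio, signal strength and alignment, we construct an isotropic noise, independent of the signal, under which no classifier beats spectral clustering, even if it knows the model and 99% of the labels. Under the same noise, denoising the spectral embedding row by row is Bayes-optimal for every i.i.d. prior. We also characterize the noise spectra for which spectral clustering is optimal. They solve an explicit cubic equation, and the solution is unique when the dimension is at most twice the sample size.

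**Index Terms:** Spectral clustering, minimax lower bound, spike eigenvector, rotational invariance, Bayes risk.

## I. Introduction

Spectral clustering labels a dataset from a few eigenvectors of a similarity matrix and discards all the others [1]. Take two classes, with samples $x_i=j_i\mu+w_i\in\mathbb R^p$ and labels $j_i=\pm1$ for $1\le i\le n$. The method returns the signs of the dominant eigenvector $\hat v$ of the Gram kernel matrix. When $p$ and $n$ grow proportionally, the alignment $(j^\top\hat v)^2/n$ has a limit $\zeta$ [2]. Lebeau, Chatelain and Couillet [3] proved that the entries of $\hat v$ fluctuate like Gaussian variables, so that the error rate tends to

$$\Phi\Big(-\sqrt{\zeta/(1-\zeta)}\Big).\tag{1}$$

Their argument uses only the rotational invariance of the noise. Chen and Kunisky [4] have since obtained such fluctuations for Wigner-type noise.

Whether (1) can be lowered is a different question. In Gaussian mixtures, spectral clustering has the optimal error exponent as the signal-to-noise ratio diverges [5], [6]. At a fixed ratio, message passing does better [7]–[9], and the discarded eigenvectors are known to be informative [10]. Message passing has been extended to rotationally invariant noise in [11]–[14]. Formulas for the Bayes risk under such noise are predicted in [12], [13] and, for rectangular data, in [15]. To our knowledge, this literature contains no noise for which the gain over (1) vanishes.

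We show that such a noise exists for all parameter values. Formula (1) is therefore the exact minimax error over rotationally invariant noises of alignment $\zeta$. The proof uses no replica formula and rests on two facts: 1) if the part of the signal missed by $\hat v$ is spread evenly over the remaining spectrum, then the whole dataset can be simulated from the Gaussian model of [3], up to a factor $e^{o(n)}$ in probability; 2) even spreading is an algebraic equation on the noise spectrum, which we solve explicitly.

Section II presents the model, recalls its spectral behavior and states the results. Section III contains the proofs, and Section IV gives two examples.

## II. Model and Main Result

### A. Notations

The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. A standard Gaussian matrix has i.i.d. $\mathcal N(0,1)$ entries. We write $\Phi$ for the distribution function of $\mathcal N(0,1)$ and $\mathrm{KL}$ for relative entropy. Limits are taken as $p,n\to\infty$ with $p/n\to c\in(0,\infty)$. For random quantities, limits and $o(\cdot)$ hold in probability. The letter $C$ denotes constants independent of $n$ and $\varepsilon$.

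### B. Spiked Matrix Model

Fix $K\ge1$ and $\ell>0$, and let

$$X=\sqrt\ell\,US^\top+W\in\mathbb R^{p\times n},\qquad \mathbf K=\tfrac1pX^\top X,\qquad V=S/\sqrt n,$$

where $U,S,W$ are independent. The matrix $U\in\mathbb R^{p\times K}$ is a uniformly random orthonormal frame, so the orientation of the cluster means is unknown. The rows $s_i$ of $S$ are i.i.d. with a law $\pi$ such that $\mathbb E s_1s_1^\top=I_K$.

The *two-class problem* has $K=1$ and $s_i=j_i$ uniform on $\{\pm1\}$. Taking $\pi$ uniform on $\sqrt K$ times the canonical basis gives $K$ balanced classes with orthogonal means.

**Assumption 1.** The matrix $Z=W/\sqrt p$ has density proportional to $\exp(-\frac n2\operatorname{tr}F(Z^\top Z))$. The potential $F$ is smooth, and $F'(x)$ equals a constant $a>0$ for large $x$.

**Assumption 2.** The empirical spectral distribution of $Z^\top Z$ tends to a compactly supported law $\rho$, and its largest eigenvalue tends to $E_+=\max\operatorname{supp}\rho$.

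Define

$$g(z)=\int\frac{\rho(dt)}{z-t},\qquad D(z)=\frac{\ell}{c^2}\,g(z)\big(zg(z)+c-1\big).$$

The function $D$ is decreasing on $(E_+,\infty)$.

**Assumption 3.** There is $\xi>E_+$ with $D(\xi)=1$, and $\zeta=-g(\xi)/D'(\xi)$ lies in $(0,1)$.

We set $\eta=1-\zeta$ throughout. By Assumption 1, the noise has a positive density and is invariant under rotations on both sides. Linear potentials give Gaussian noise. Assumption 3 places the signal above the spectral threshold.

### C. Eigenvalue Distribution and Spiked Eigenvectors

Let the columns of $\hat V$ be the $K$ dominant eigenvectors of $\mathbf K$. The next statement gathers known results.

**Theorem 1** ([2], [3]). *Under Assumptions 1–3, the following hold.*

*(a) The spectral distribution of $\mathbf K$ tends to $\rho$. Its $K$ largest eigenvalues tend to $\xi$, and the others are at most $E_++o(1)$.*

*(b) For every continuous $\varphi$, $V^\top\varphi(\mathbf K)V\to\big(\zeta\varphi(\xi)+\eta\int\varphi\,d\nu\big)I_K$, where $\nu$ is the probability measure on $[0,E_+]$ defined by*

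$$\frac{g(z)}{1-D(z)}=\frac{\zeta}{z-\xi}+\eta\int\frac{\nu(dt)}{z-t}.\tag{2}$$

*(c) There are an orthogonal $K\times K$ matrix $O_*$ and a standard Gaussian matrix $\Gamma$ independent of $S$ such that $\|\sqrt n\,\hat VO_*-T\|_F=o(\sqrt n)$, where*

$$T=\sqrt\zeta\,S+\sqrt\eta\,\Gamma.\tag{3}$$

We recall the derivation, since the references state these facts differently. Write

$$Y=X/\sqrt p=\theta UV^\top+Z,\qquad\theta^2=\ell n/p.$$

Consider the resolvent at $\sqrt z$ of the dilation $\left(\begin{smallmatrix}0&Z\\Z^\top&0\end{smallmatrix}\right)$. By invariance, its compression to the columns of $\operatorname{diag}(U,V)$ tends to $\sqrt z\operatorname{diag}(\tilde g,g)\otimes I_K$, where $cz\tilde g=zg+c-1$. Woodbury's identity gives $V^\top(z-\mathbf K)^{-1}V\to\frac g{1-D}I_K$. The residue at $\xi$ has rank $K$, while interlacing allows at most $K$ eigenvalues above $E_++o(1)$. This yields (a) and (b).

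For (c), choose $O_*$ so that $V^\top\hat VO_*$ is symmetric positive semidefinite. It then tends to $\sqrt\zeta I_K$. As in [3], the component of $\hat VO_*$ orthogonal to $V$ is invariant in law under rotations fixing $V$. It is thus a uniform frame times $\sqrt\eta I_K+o(1)$, and a uniform frame can be coupled within $o(1)$ of $\Gamma/\sqrt n$.

### D. Optimality of Spectral Clustering

We allow side information $b_i$, with the pairs $(s_i,b_i)$ i.i.d. and independent of $(U,W)$. An *estimator* maps $(X,b_1,\dots,b_n)$ to decisions $a_1,\dots,a_n$ in a countable set. It may be randomized and may know every parameter of the model. Given a loss $L$ with values in $[0,1]$, put

$$\mathrm{err}=\frac1n\sum_{i=1}^nL(s_i,a_i),\qquad\mathcal R=\inf_\delta\mathbb E\,L\big(s_1,\delta(t_1,b_1)\big),$$

where $t_i$ is the $i$-th row of (3). By Theorem 1(c), $\mathcal R$ is the best error reached by treating the rows of the aligned spectral embedding $\sqrt n\,\hat VO_*$ one at a time. Our main result is a matching lower bound.

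**Theorem 2.** *For all $c,\ell>0$ and $\zeta\in(0,1)$, there is a potential $F$ satisfying Assumptions 1–3 with alignment $\zeta$ and having the following property. For every $K$, prior, side information, loss and estimator, and every $\varepsilon>0$,*

$$\mathbb P(\mathrm{err}\le\mathcal R-\varepsilon)\to0.$$

The bound holds simultaneously for finitely many estimators, so it also holds after the best relabeling of the classes.

In the two-class problem without side information, $\mathcal R$ equals (1). Spectral clustering attains this value under every noise of alignment $\zeta$, so (1) is the minimax error. If each label is revealed with probability $\omega<1$, then $\mathcal R$ is $1-\omega$ times (1). The error rate on the hidden labels is therefore still at least (1), which spectral clustering reaches without using any label.

Theorem 2 follows from a criterion and a construction. The law $\rho$ describes where the bulk eigenvectors lie in the spectrum, and $\nu$ describes where the remainder of the signal lies. We call the bulk *neutral* if $\nu=\rho$.

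**Theorem 3.** *Under Assumptions 1–3, let $\Delta=\mathrm{KL}(\rho\|\nu)$.*

*(a) For every estimator and every $\varepsilon>0$, $\mathbb P\big(\mathrm{err}\le\mathcal R-\frac12\sqrt{K\Delta}-\varepsilon\big)\to0$.*

*(b) In the two-class problem, if $\nu\ne\rho$, an explicit one-step correction of spectral clustering has a limiting error strictly below (1), up to relabeling.*

Two-class spectral clustering is thus optimal if and only if the bulk is neutral.

**Theorem 4.** *Let $c,\ell>0$ and $\zeta\in(0,1)$.*

*(a) Some potential satisfies Assumptions 1–3 with alignment $\zeta$ and a neutral bulk.*

*(b) If $c\le2$, the corresponding law $\rho$ is unique.*

*(c) Whenever the bulk is neutral, $g$ is algebraic of degree exactly three. For fixed $c$, a given $\rho$ is neutral for at most one $\ell$.*

Part (c) excludes every law with a quadratic Stieltjes transform, including the Marčenko–Pastur law. It also shows that the noise in Theorem 2 has to be tuned to the signal strength.

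## III. Proof of Main Result

### A. Approximate Symmetries of the Likelihood

Let $H(Z)=\frac12\operatorname{tr}F(Z^\top Z)$. For any $V\in\mathbb R^{n\times K}$, the density of $Y$ given $V$ is

$$f_V(Y)=\mathcal Z^{-1}\,\mathbb E_U\,e^{-nH(Y-\theta UV^\top)},$$

where $\mathcal Z$ does not depend on $V$.

**Lemma 1.** *(i) For all $V,V',Y$,*

$$|\log f_V(Y)-\log f_{V'}(Y)|\le Cn\big(\|Y\|+\|V\|+\|V'\|\big)\|V-V'\|.$$

*(ii) If $\|Y-Y'\|\le\varepsilon$ and an orthogonal matrix $R$ commutes with $Y'^\top Y'$, then*

$$|\log f_{RV}(Y)-\log f_V(Y)|\le Cn\varepsilon\|V\|.$$

*Proof.* The function $\psi(t)=t(F'(t^2)-a)$ is odd, smooth and compactly supported. Fourier inversion and the bound $\|e^{itA}-e^{itB}\|\le|t|\|A-B\|$ show that it is Lipschitz on symmetric matrices in operator norm. Now $\nabla H(Z)=ZF'(Z^\top Z)$ is $aZ$ plus a block of $\psi$ applied to the dilation of $Z$. Hence

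$$\|\nabla H(Z)-\nabla H(Z')\|\le C\|Z-Z'\|,\qquad\nabla H(0)=0.$$

Since $U(V-V')^\top$ has nuclear norm at most $K\|V-V'\|$, part (i) follows.

For (ii), let $P$ have rank at most $K$ and set

$$d(Y,P)=H(Y-P)-H(Y)=-\int_0^1\langle\nabla H(Y-tP),P\rangle\,dt.$$

Then $|d(Y,P)-d(Y',P)|\le C\varepsilon\|P\|$. The matrices $Y'R$ and $Y'$ have the same Gram matrix, so $Y'R=R'Y'$ for some orthogonal $R'$. The invariance of $H$ gives

$$d\big(Y',\theta R'U(RV)^\top\big)=d(Y',\theta UV^\top).$$

We conclude because $f_V(Y)=\mathcal Z^{-1}e^{-nH(Y)}\mathbb E_Ue^{-nd(Y,\theta UV^\top)}$ and $R'U$ has the law of $U$. ∎

### B. Proof of Theorem 3(a)

We may assume $\Delta<\infty$. Let $G\in\mathbb R^{n\times K}$ have i.i.d. $\mathcal N(0,1/n)$ entries, independent of everything else, and put $\bar f=\mathbb E_Gf_G$.

*Step 1: bounding the likelihood.* We claim that, for $(V,Y)$ drawn from the model,

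$$\log\frac{f_V(Y)}{\bar f(Y)}\le\frac{nK}2(\Delta-\log\eta)+o(n).\tag{4}$$

The Gaussian change of measure below is of the kind used for spherical integrals [16].

Cover $[0,E_+]$ by finitely many disjoint intervals of $[0,\infty)$, staying away from $\xi$, on each of which $\sqrt x$ varies by at most $\varepsilon$. Choose their nonzero endpoints outside the atoms of $\rho$ and $\nu$. Keep the intervals $I_m$ with $\rho_m=\rho(I_m)>0$. Then $\nu_m=\eta\nu(I_m)$ is positive, because $\Delta<\infty$.

Let $\Pi_m$ be the spectral projector of $\mathbf K$ on $I_m$, and let $\Pi_0=I_n-\sum_m\Pi_m$. By Theorem 1,

$$\operatorname{rank}\Pi_m/n\to\rho_m,\qquad\operatorname{rank}\Pi_0=o(n),\qquad V^\top\Pi_mV\to\nu_mI_K.$$

Conditionally on $(V,Y)$, let $Q$ be the Gaussian law of

$$V'=\Pi_0(V+G)+\sum_m\sqrt{\nu_m/\rho_m}\;\Pi_mG.$$

Using $\|\Pi_0V\|_F^2\to K(1-\sum_m\nu_m)$ and $\sum_m\rho_m=1$, we obtain

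$$\begin{aligned}\mathrm{KL}(Q\|\mathrm{law}(G))&=\frac n2\|\Pi_0V\|_F^2+\frac K2\sum_m\operatorname{rank}\Pi_m\Big(\frac{\nu_m}{\rho_m}-1-\log\frac{\nu_m}{\rho_m}\Big)\\&=\frac{nK}2\sum_m\rho_m\log\frac{\rho_m}{\nu_m}+o(n)\\&\le\frac{nK}2(\Delta-\log\eta)+o(n).\end{aligned}$$

The last line is the data-processing inequality.

The matrices $\Pi_mV$ and $\Pi_mV'$ both have Gram matrices tending to $\nu_mI_K$, and $\Pi_0G$ tends to zero. Match the polar decompositions within the range of each $\Pi_m$. This gives an orthogonal $R=R(V')$, preserving these ranges and fixing that of $\Pi_0$ pointwise, such that $\mathbb E_Q\|V'-RV\|^2=o(1)$.

Form $Y'$ from $Y$ by lowering each singular value whose square lies in $I_m$ to $\sqrt{\inf I_m}$. Then $\|Y-Y'\|\le\varepsilon$, and every such $R$ commutes with $Y'^\top Y'$. The two parts of Lemma 1 give

$$\mathbb E_Q\log f_{V'}(Y)\ge\log f_V(Y)-C\varepsilon n-o(n).$$

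By Jensen's inequality, $\log\bar f(Y)\ge\mathbb E_Q\log f_{V'}(Y)-\mathrm{KL}(Q\|\mathrm{law}(G))$. Since $\varepsilon$ is arbitrary, (4) follows.

*Step 2: simulating the data from (3).* Under $\bar f$, the matrix $Y$ is invariant under right rotations, so the span of $\hat V$ is uniformly distributed. Let $B=O\Sigma^{1/2}$ be independent of $Y$, where $O$ is a Haar orthogonal $K\times K$ matrix and $\Sigma$ is an independent copy of $\Gamma^\top\Gamma$. Then $\hat VB$ is a standard Gaussian matrix. Let $\mathcal S$ be the conditional law of $Y$ given $\hat VB$ in this construction. It does not depend on $S$.

Given $S$, the density of (3) with respect to the standard Gaussian law is

$$\Lambda_S(T)=\eta^{-nK/2}\exp\Big(\frac{\|T\|_F^2}2-\frac{\|T-\sqrt\zeta S\|_F^2}{2\eta}\Big).$$

If we draw $T$ from (3) and pass it to $\mathcal S$, the output therefore has density

$$f^{\rm sim}_V(Y)=\bar f(Y)\,\mathbb E_B\Lambda_S(\hat VB).$$

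Evaluate this density at a pair $(V,Y)$ from the true model, for which $V^\top\hat VO_*\to\sqrt\zeta I_K$. For fixed $\varepsilon$, the event $\|B/\sqrt n-O_*\|\le\varepsilon$ has probability bounded away from zero. On this event, both terms in the exponent of $\Lambda_S(\hat VB)$ are within $C\varepsilon n+o(n)$ of $nK/2$. Hence

$$\log\frac{f_V^{\rm sim}(Y)}{\bar f(Y)}\ge-\frac{nK}2\log\eta-o(n).$$

Together with (4), this gives $f_V(Y)\le e^{nK\Delta/2+o(n)}f_V^{\rm sim}(Y)$. Consequently, for every $\varepsilon'>0$ and every event $\mathcal A$ concerning the signal, side information, data and decisions,

$$\mathbb P(\mathcal A)\le e^{n(K\Delta/2+\varepsilon')}\,\mathbb P^{\rm sim}(\mathcal A)+o(1).\tag{5}$$

*Step 3: estimation in the simulated model.* In that model, condition on $T$, the side information and the decisions. The $s_i$ are then independent, and the law of $s_i$ depends only on $(t_i,b_i)$. For $\lambda>0$, Hoeffding's lemma gives

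$$\begin{aligned}\mathbb E^{\rm sim}e^{-\lambda n\,\mathrm{err}}&\le\Big(\mathbb E\sup_{a_1}\mathbb E\big[e^{-\lambda L(s_1,a_1)}\mid t_1,b_1\big]\Big)^n\\&=\Big(\sup_\delta\mathbb E\,e^{-\lambda L(s_1,\delta(t_1,b_1))}\Big)^n\le e^{n(-\lambda\mathcal R+\lambda^2/8)}.\end{aligned}$$

Thus $\mathbb P^{\rm sim}(\mathrm{err}\le\mathcal R-x)\le e^{-2nx^2}$. Apply (5) with $x=\frac12\sqrt{K\Delta}+\varepsilon$ and $\varepsilon'=\varepsilon^2$. ∎

### C. Proof of Theorem 3(b)

The correction is modeled on one step of orthogonal message passing [13], [14]. We analyze it with the invariance argument of [3].

Let $v=j/\sqrt n$, orient $\hat v$ so that $v^\top\hat v\ge0$, and put $\hat j=\operatorname{sign}(\hat v)$. Since $\nu\neq\rho$, there is a continuous $\varphi$ with $|\varphi|\le1$, vanishing near $\xi$, such that $\int\varphi\,d\rho=0$ and $\int\varphi\,d\nu>0$. Set $y=\varphi(\mathbf K)\hat j/\sqrt n$, so that $\|y\|\le1$.

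Let $e_1,e_2,e_3$ be the Gram–Schmidt basis of $\hat v,v,\hat j$. By Theorem 1(c), with $\gamma\sim\mathcal N(0,1)$,

$$\frac{e_2^\top\hat j}{\sqrt n}\to\frac{\mathbb E[(j_1-\sqrt\zeta t_1)\operatorname{sign}t_1]}{\sqrt\eta}=\sqrt\eta\;\mathbb E\big[\gamma^2\mathbf 1_{\gamma^2<\zeta/\eta}\big]=:\alpha>0.$$

Theorem 1 also gives $e_2^\top\varphi(\mathbf K)e_2\to\int\varphi\,d\nu$, and $\varphi(\mathbf K)e_1=0$ with probability tending to one.

Conditionally on $(v,\hat v)$, the vector $e_3$ is fixed and the law of $\mathbf K$ is invariant under rotations fixing $v$ and $\hat v$. So $e_3$ acts on $\mathbf K$ as a uniform unit vector orthogonal to both. It follows that

$$e_3^\top\varphi(\mathbf K)e_3\to\int\varphi\,d\rho=0,\qquad e_3^\top\varphi(\mathbf K)e_2\to0.$$

The same argument applied to $\varphi^2$ shows that $\|y\|$ converges. Therefore

$$y=\beta e_2+y^\sharp+o(1),\qquad\beta=\alpha\int\varphi\,d\nu>0,$$

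where $y^\sharp$ is the component orthogonal to $e_1,e_2,e_3$. Invariance under rotations fixing these three vectors makes its direction conditionally uniform.

Define $\tilde v=\sqrt\zeta\,\hat v+\sqrt\eta\,\beta y$ and $\zeta'=\zeta+\eta\beta^2$. Then $v^\top\tilde v\to\zeta'$ and $\lim\|\tilde v\|^2\le\zeta'$. Up to $o(1)$, the vector $\tilde v$ is a deterministic combination of $v$ and two uniform directions. These can be coupled with independent normalized Gaussian vectors. Hence $\sqrt n\,\tilde v$ is within $o(\sqrt n)$ of $\zeta'j$ plus i.i.d. centered Gaussian noise of variance at most $\zeta'(1-\zeta')$.

The limiting error of $\operatorname{sign}(\tilde v)$ is thus at most $\Phi(-\sqrt{\zeta'/(1-\zeta')})$, which is smaller than (1). Reversing the orientation of $\hat v$ only swaps the two labels. ∎

### D. Proof of Theorem 4(a)

Introduce

$$h=\xi g,\qquad q=1+(\xi-z)g,\qquad\kappa=c^2\xi\zeta/\ell.$$

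By (2), neutrality means $\frac g{1-D}=\frac\zeta{z-\xi}+\eta g$. This is equivalent to $D=\zeta q/(1-\eta q)$, that is,

$$h(h+c-q)=\frac{\kappa q}{1-\eta q}.\tag{6}$$

*Step 1: a rational solution.* Let $r>1$ solve $r(r-1)=2c\eta$, and choose

$$\xi=\frac{\ell(r+1)^3}{8cr\zeta},\qquad\text{so that}\qquad\kappa=\frac{(r-1)(r+1)^3}{16\eta}.$$

With $\tau_*=\sqrt{(r^2-\eta)/\zeta}>r$, define

$$h(\tau)=\frac{r+1}{4\eta}\,\frac{(\tau-r)(\tau+1)}{\tau-1},\qquad q(\tau)=\frac{\tau^2-r^2}{\eta(\tau^2-1)},$$

$$z(\tau)=\xi+\xi\,\frac{1-q(\tau)}{h(\tau)}=\xi+\frac{4\xi\zeta}{r+1}\,\frac{\tau_*^2-\tau^2}{(\tau-r)(\tau+1)^2}.\tag{7}$$

Direct expansion gives

$$h(\tau)+h(-\tau)=\frac{(r+1)((2-r)\tau^2-r)}{2\eta(\tau^2-1)}=q-c,$$

$$-h(\tau)h(-\tau)=\frac{(r+1)^2(\tau^2-r^2)}{16\eta^2}=\frac{\kappa q}{1-\eta q}.$$

Thus (6) holds. We also have

$$z(\tau)h(\tau)/\xi=h(\tau)+1-q(\tau)=1-c-h(-\tau).\tag{8}$$

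This quantity tends to $1$ as $\tau\to r$ and to $1-c$ as $\tau\to1$. Since $h$ has a simple pole with negative residue at $1$, we get $z(1)=0$, and $z'(1)$ has the sign of $c-1$.

*Step 2: the solution is a spectral law.* The rational map (7) has degree three, hence four critical points. One is the double pole $-1$. Since $z=\xi$ at $\pm\tau_*$ and at infinity, Rolle's theorem gives one in $(-\infty,-\tau_*)$ and a minimum $\tau_+\in(\tau_*,\infty)$. Finally, $z\to-\infty$ at both ends of $(-1,r)$, which gives a maximum $\tau_-$ there. All critical values are therefore real or infinite.

The inverse branch $\tau(z)$ with $\tau(\infty)=r$ consequently extends analytically to the upper half-plane, where it is never real. The residue of (7) at $r$ is positive, so $\operatorname{Im}\tau(z)<0$. Moreover,

$$h(\tau)=\frac{r+1}{4\eta}\Big(\tau+2-r-\frac{2(r-1)}{\tau-1}\Big)$$

preserves the lower half-plane and is increasing on each side of $1$. Hence $g(z)=h(\tau(z))/\xi$ maps the upper half-plane to the lower one, and $zg(z)\to1$ at infinity by (8). It is the Stieltjes transform of a probability measure $\rho$.

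Put $E_\pm=z(\tau_\pm)$. The branch maps $(E_+,\infty)$ onto $(r,\tau_+)$ and $(-\infty,E_-)$ onto $(\tau_-,r)$, and

$$0=z(1)\le E_-<E_+<\xi.$$

For every $x<\xi$, the equation $z(\tau)=x$ has a simple root $\tau_3(x)\in(-\tau_*,-1)$. For $x\in(E_-,E_+)$ it has no other real root. By continuity from $\tau_+$, our branch is then one of the two nonreal roots, so $\rho$ has a positive density on $(E_-,E_+)$.

The only possible remaining mass comes from $\tau=1$, that is, $z=0$. We have $\tau_-<1$ exactly when $c<1$, so (8) gives $\rho(\{0\})=\max(1-c,0)$. This is the mass required by the shape of $Z$.

Finally, $q=1$ at $z=\xi$, so (6) gives $D(\xi)=1$. It also shows that $g/(1-D)$ has residue $\zeta$ at $\xi$ and that $\nu=\rho$.

*Step 3: a potential for $\rho$.* Let $\rho_+$ be the restriction of $\rho$ to $(0,\infty)$, and set

$$F_*(x)=2\int\log|x-t|\,\rho_+(dt)+|c-1|\log x,\qquad x>0.$$

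Away from $E_\pm$, its derivative is $2\operatorname{Re}g(x+i0)+(c-1)/x$.

Let $g_1=g,g_2,g_3$ be the values of $h/\xi$ at the three roots of $z(\tau)=x$, with $g_3$ corresponding to $\tau_3$. Their sum is a rational function of $x$ with poles at most at $0$ and $\xi$. By (8), it equals $(1-c)/x+o(1/x)$ near $0$. Since $g_3$ is analytic on $(-\infty,\xi)$, so is

$$g_1+g_2+(c-1)/x.$$

This function equals $F_*'$ on $(E_-,E_+)$. Let $F_1$ be its primitive that agrees with $F_*$ there.

Just outside $[E_-,E_+]$, we have $(F_1-F_*)'=g_2-g_1$. To the right of $E_+$, the first two roots satisfy $\tau_1<\tau_+<\tau_2$, so this derivative is positive. To the left of $E_-$, when $E_->0$, they satisfy $\tau_2<\tau_-<\tau_1$, so it is negative. In both cases $F_1>F_*$.

Take a smooth cutoff $\chi$ equal to $1$ on $[E_-,E_+]$ and supported in a small neighborhood of it. Set

$$F=\chi F_1+(1-\chi)\,a(1+x).$$

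For large $a$, Assumption 1 holds and

$$F\ge F_*\ \text{ on }(0,\infty),\quad\text{with equality exactly on }[E_-,E_+].\tag{9}$$

*Step 4: Assumption 2.* The nonzero eigenvalues of $Z^\top Z$, in random order, have density proportional to

$$\prod_{i<k}|x_i-x_k|\ \prod_ix_i^{(|p-n|-1)/2}e^{-nF(x_i)/2}.$$

For $p\ne n$, their empirical measure concentrates, with large deviation speed $n^2$, on the unique minimizer of the associated logarithmic energy [17, §5.5]. The Euler–Lagrange conditions characterize this minimizer [18, Ch. I], and (9) says that $\rho_+$, once normalized, satisfies them. So the spectral distribution tends to $\rho$.

For $p=n$, delete one row from the $(n+1)\times n$ ensemble. By interlacing, this changes the trace of $F(x)-ax$ by a bounded amount. The resulting law is within a factor $e^{Cn}$ of the square ensemble, so the convergence carries over.

For the largest eigenvalue we use the standard one-particle argument [19, §2.6]. Given the other eigenvalues, $x_1$ has density proportional to $e^{-n(F-F_n)/2}$, where

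$$F_n(x)=\frac2n\sum_{k\ge2}\log|x-x_k|+\frac{|p-n|-1}n\log x.$$

The density of $Z$ is within $e^{Cn^2}$ of a Gaussian one, so $\sum_kx_k\le Cn$ with probability tending to one. We may therefore restrict to configurations where $\frac1n\sum_{k\ge2}\delta_{x_k}$ tends to $\rho_+$ and has bounded first moment.

On these configurations, Jensen's inequality on a compact subinterval of $(E_-,E_+)$ bounds the normalizing constant below by $e^{-o(n)}$. Upper semicontinuity of the logarithm, (9) and the linear growth of $F$ give $F(x)-F_n(x)\ge\epsilon_0(1+x)$ for $x\ge E_++\varepsilon$, with some $\epsilon_0>0$. Thus $x_1\ge E_++\varepsilon$ has exponentially small conditional probability. A union bound over the eigenvalues finishes the proof. ∎

Theorem 2 is now Theorem 3(a) with $\Delta=0$, applied to this potential.

### E. Proof of Theorem 4(b) and (c)

Let $\rho$ be any neutral law. On $z<0$, the function $y=-q=\int\frac{\xi-t}{t-z}\rho(dt)$ is positive and strictly increasing. Put $w=2h+c-q=(\xi+z)g+c-1$. Equation (6) becomes

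$$w^2\,\frac{1+\eta y}y=\Theta(y)-4\kappa,\qquad\Theta(y)=\frac{(c+y)^2(1+\eta y)}y.$$

We have $w(-\infty)=c>0$. Since $\xi>E_+$, we also have $w(0^-)<c-2$. If $c\le2$, then $w$ vanishes at some negative point, so $4\kappa$ is a local minimum value of $\Theta$.

As $\Theta$ is strictly convex on $(0,\infty)$, this determines $\kappa$, hence $\xi$. By the implicit function theorem at $h=q=0$, equation (6) and the relation $1/z=h/(\xi(h+1-q))$ determine $g$ near infinity. This proves (b).

For (c), view (6) as a quadratic equation in $h$. Its discriminant has a simple pole at $q=1/\eta$, so it is not a square. The polynomial $h(h+c-q)(1-\eta q)-\kappa q$ is therefore irreducible. The change of variables from $(h,q)$ to $(z,g)$ is invertible where $g\ne0$, and turns this polynomial into

$$\xi g\,(zg+c-1)\big(\zeta+\eta(z-\xi)g\big)-\kappa\big(1+(\xi-z)g\big).$$

This cubic is not divisible by $g$, so it is irreducible and is the minimal polynomial of $g$. Its leading coefficient is a multiple of $z(z-\xi)$. Hence $\rho$ determines $\xi$, and then $D(\xi)=1$ determines $\ell$. ∎

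## IV. Examples

Expanding (6) at infinity gives the mean power of the constructed noise:

$$\int t\,\rho(dt)=\xi-\frac\ell{c\zeta}=\frac{\ell}{c\zeta}\Big(\frac{(r+1)^3}{8r}-1\Big).$$

It goes continuously from $\infty$ to $0$ as $\zeta$ goes from $0$ to $1$. A neutral noise of unit power therefore exists for every $c$ and $\ell$.

For instance, take $c=2$, $\ell=16/11$ and $\zeta=1/2$. Then $r=2$, the spike is at $\xi=27/11$, and (7) reads

$$z(\tau)=\frac{27}{11}\Big(1+\frac{2(7-\tau^2)}{3(\tau-2)(\tau+1)^2}\Big).$$

The bulk is approximately $[0.11,2.16]$. The optimal error is $\Phi(-1)\approx15.9\%$, whether or not a fraction of the labels is revealed.

In the additive symmetric model of [20], the same phenomenon occurs for a classical ensemble.

**Proposition 1.** *Let $A$ be an $n\times N$ standard Gaussian matrix with $n/N\to\eta\in(0,1)$. Let $\zeta=1-\eta$ and $v=j/\sqrt n$, with independent uniform labels $j_i=\pm1$. Suppose that we observe*

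$$Y=\zeta vv^\top-AA^\top/N.$$

*Up to relabeling, the signs of the dominant eigenvector have limiting error (1), and every classifier has error at least (1) minus $o(1)$.*

*Proof.* The limiting noise spectrum has inverse Stieltjes transform $g\mapsto1/g-1/(1+\eta g)$. At its upper edge $-(1-\sqrt\eta)^2$, we have $g=1/(\sqrt\eta-\eta)>1/\zeta$. By [20], the second eigenvalue $\lambda_2$ of $Y$ tends to this negative edge, while

$$\lambda_1\to g^{-1}(1/\zeta)=0,\qquad(v^\top\hat v)^2\to-\frac1{\zeta^2g'(0)}=\zeta.$$

The argument for Theorem 1(c) gives the error (1).

For a unit vector $v'$ and $\lambda_2<0$, the Wishart density shows that $f_{v'}(Y)$ is a function of $Y$ times the positive part of $\det(\zeta v'v'^\top-Y)$ raised to the power $(N-n-1)/2$. Uniformly in $v'$,

$$\det(\zeta v'v'^\top-Y)=\big(\zeta(\hat v^\top v')^2+O(|\lambda_1|)\big)\prod_{k\ge2}|\lambda_k|.$$

Hence $f_{v'}(Y)\ge e^{-o(n)}f_v(Y)$ whenever $(\hat v^\top v')^2\ge\zeta$. These vectors form two spherical caps of total measure $\eta^{n/2}e^{-o(n)}$. So (4) holds with $K=1$ and $\Delta=0$, where $\bar f$ is now the average of $f_{v'}$ over the sphere. Steps 2 and 3 of Section III-B apply, with conjugation in place of right rotation. ∎

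## V. Conclusion

The error rate derived in [3] from rotational invariance is the best that any algorithm can guarantee from this hypothesis and the alignment. For the ensembles considered here, it is the optimal two-class error exactly when the bulk is neutral. Neutral noises exist for all parameters, and they are never Gaussian.

The lower bound concerns cluster means of unknown orientation and spikes of equal strength, and it compares noises at equal alignment. We have not determined the least favorable noise at a given power, nor all neutral spectra for $c>2$.
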